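# Sharp Minimax Risk for Regression with Gaussian Measurement Errors and Its Dependence on the Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—A regression function is estimated on an interval when the predictor is observed with a Gaussian error of known standard deviation $\sigma$. For a least favorable design and $\sigma^2=o(\ln n)$, Efromovich proved the asymptotic lower bound $Q\sigma^{2\alpha}(\ln n)^{-\alpha}$ for the MISE over a Sobolev class. We find the exact asymptotic minimax MISE for every known design whose density is continuous and positive near the interval, and for every sequence $\sigma$, bounded away from zero, that permits consistent estimation. We assume a bounded second moment of the response and impose the Sobolev restriction on a slightly larger interval. For fixed $\sigma$, the earlier constant is correct when the design has tails heavier than every Gaussian tail, and it is too large for Gaussian tails. For a Gaussian design, consistency holds exactly when $\ln\sigma=o(\ln n)$. An application to additive functional regression is given.

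**Keywords:** design density, entire function, measurement error, MISE, sharp minimax

## 1. INTRODUCTION

Let $X$ be a predictor and $Y$ a response. The function $g(x)=\mathbb E\{Y|X=x\}$ is to be estimated on $[a,b]$, under the mean integrated squared error (MISE), from $n$ independent copies of $(Z,Y)$, where
$$Z=X+\sigma\eta \tag{1}$$
and $\eta$ is standard normal and independent of $(X,Y)$. The law $P$ of $X$ is called the design. Throughout, $L:=\ln n$.

Fan and Truong [7] found the rate $L^{-\alpha}$ for functions with $\alpha$ derivatives. Efromovich [6] supplied a constant. For $\sigma$ bounded away from zero and $\sigma^2=o(L)$, he proved that the minimax MISE over $\{g:\int_a^b[g^{(\alpha)}]^2\le Q\}$ and a class of designs is at least
$$Q\sigma^{2\alpha}L^{-\alpha}(1+o(1)), \tag{2}$$
even if the design is known. His proof uses a design with polynomial tails, while the accompanying upper bound concerns a uniform design and periodic $g$. These two results leave open the minimax risk for a given design, and the lower bound does not reach $\sigma^2\asymp L$.

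This paper settles both questions for known designs with a continuous positive density near $[a,b]$, when $\mathbb EY^2$ is bounded and smoothness holds on a slightly larger interval. No tail condition is needed. Whenever consistent estimation is possible, the minimax MISE is $Q\Omega_n^{-2\alpha}(1+o(1))$, where $\Omega_n$ depends only on $P$, $\sigma$, $n$ and $[a,b]$. For polynomial tails we recover (2), now as an equality. For a normal design with variance $\tau^2$ and $\ln\sigma=o(L)$, the risk is
$$Q\Big[\frac{\tau^2\vartheta\tanh\vartheta}{2L}\Big]^{\alpha}(1+o(1)),\qquad \vartheta:=\operatorname{arcosh}\Big(1+\frac{\sigma^2}{\tau^2}\Big). \tag{3}$$
Thus the factor $\sigma^2$ in (2) is replaced by a smaller one, which grows only like $\tau^2\ln\sigma$.

Sharp constants for density deconvolution with supersmooth errors were obtained in [1, 5], and adaptive regression estimators for an unknown design in [2]. Delaigle and Meister [3] characterized consistent density deconvolution under growing error scales. Meister [12] showed that compact support improves deconvolution rates. Lower bounds for normal mixtures based on rescaled Hermite functions appear in [9, 13]. Our $\Omega_n$ is defined through an analogue of the Mergelyan majorant from weighted polynomial approximation [10, Chapter VI].

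Section 2 presents the lower bound, an estimator attaining it, and explicit constants. Section 3 treats functional regression, Section 4 contains the proofs, and Section 5 concludes.

## 2. SHARP LOWER BOUND AND ITS ATTAINMENT

Fix a compact interval $J$ whose interior contains $[a,b]$. The following is assumed everywhere.

**Assumption.** The design $P$ is fixed and known. In a neighborhood of $J$ it has a continuous positive density $f$, and elsewhere it is arbitrary. The sequence $\sigma=\sigma_n\ge\sigma_0>0$ is known.

For an integer $\alpha\ge1$ and $Q,M>0$, let $\mathcal P(\alpha,Q,M)$ consist of all laws of $(X,Y)$ with $X\sim P$, $\mathbb EY^2\le M^2$ and $\int_J[g^{(\alpha)}]^2\le Q$. Derivatives are understood in the Sobolev sense. Set
$$\mathcal R_n:=\inf_{\tilde g}\sup_{\mathcal P(\alpha,Q,M)}\mathbb E\int_a^b(\tilde g-g)^2dx. \tag{4}$$

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and $p=P*\phi_\sigma$ the density of $Z$. Write $w=x+iy$ for a complex variable, and define
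$$\kappa(x):=\int\frac{\phi_\sigma^2(z-x)}{p(z)}dz\ \ge1,\qquad W(w):=[n\kappa(x)]^{1/2}e^{y^2/(2\sigma^2)}, \tag{5}$$
$$\mathcal B_n:=\{F\text{ entire}:\ \mathbb E|F(X)|\le1,\ |F|\le W\},\qquad m_n(w):=\sup_{F\in\mathcal B_n}\ln|F(w)|. \tag{6}$$
To see where this class comes from, put $\|\psi\|^2:=\mathbb E|\psi(Z)|^2$ and $F_\psi:=\psi*\phi_\sigma$. Then $F_\psi(X)=\mathbb E\{\psi(Z)|X\}$. If $\|\psi\|<\infty$, then $F_\psi$ is entire, and the Cauchy–Schwarz inequality gives $|F_\psi|\le n^{-1/2}\|\psi\|W$.

The risk is governed by
$$N_n:=m_n(i),\qquad \Omega_n:=N_n^{1/2}\inf_{a\le x\le b}m_n(x+iN_n^{-1/2}). \tag{7}$$
Both numbers are at least $\sqrt L/\sigma$, because $\exp(-iw\sqrt L/\sigma)\in\mathcal B_n$. The proofs show that $\Omega_n$ is the highest frequency that can be recovered throughout $[a,b]$.

**Theorem 1.** *If $N_n\to\infty$, then $\Omega_n\asymp N_n$ and*
$$\mathcal R_n\ge Q\,\Omega_n^{-2\alpha}(1+o(1)). \tag{8}$$
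*If $N_n$ is bounded along a subsequence, then $\liminf\mathcal R_n>0$ along it. Both bounds remain true when $Y$ is restricted to the values $\pm M$.*

We next construct an estimator. Fix $\epsilon\in(0,1/2)$ and a compact interval $S\subset\operatorname{int}J$ whose interior contains $[a,b]$. Take a smooth $\chi$ supported in $S$, with $0\le\chi\le1$ and $\chi=1$ on $[a,b]$. Regard $J$ as a circle, and let $f_*$ be a continuous positive function on this circle that equals $f$ on $S$. Let $e_t(x)=|J|^{-1/2}e^{itx}$, $t\in(2\pi/|J|)\mathbb Z$. For $j=1,2$, let $\Pi_j$ be the orthogonal projection of $L^2(J)$ on the span of $\{e_t:|t|\le(1-j\epsilon)\Omega_n\}$.

For each frequency $|t|\le(1-\epsilon)\Omega_n$, choose $\psi_t$ that minimizes
$$\mathbb E|F_\psi(X)-\chi(X)e_{-t}(X)|+n^{-1/2}\|\psi\| \tag{9}$$
to within $e^{-N_n}$. Let $\Delta$ be the largest of the attained values. Set
$$\hat\theta_t:=\frac1n\sum_{l=1}^nY_l\mathbf 1\{|Y_l|\le\Delta^{-1/2}\}\psi_t(Z_l),\qquad \hat g:=\operatorname{Re}\,\Pi_2(\Pi_1f_*\Pi_1)^{-1}\sum_t\hat\theta_te_t, \tag{10}$$
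where the inverse is taken on the range of $\Pi_1$.

**Theorem 2.** *Let $N_n\to\infty$. Given $\epsilon$, if $S$ is sufficiently close to $[a,b]$, then for all $(\alpha,Q,M)$*
$$\sup_{\mathcal P(\alpha,Q,M)}\mathbb E\int_a^b(\hat g-g)^2dx\le Q[(1-2\epsilon)\Omega_n]^{-2\alpha}(1+o(1)). \tag{11}$$
*Consequently*
$$\mathcal R_n=Q\,\Omega_n^{-2\alpha}(1+o(1)),$$
*and this risk is attained by one estimator that does not use $(\alpha,Q,M)$.*

Since $\sigma_n$ is an arbitrary sequence, these results are uniform over any range of noise levels on which $N_n\to\infty$ uniformly.

To evaluate $\Omega_n$, let $f$ denote the density of the absolutely continuous part of $P$, and put
$$\mathcal K(T):=\int\frac{\ln^+(1/f(x))}{1+x^2}e^{-|x|/T}dx,\qquad 0<T\le\infty. \tag{12}$$

**Theorem 3.** *Let $\ln\sigma=o(L)$.*

*(a) If $\sigma^2=o(L)$ and $\mathcal K(\sigma\sqrt L)=o(\sqrt L/\sigma)$, then $\mathcal R_n\sim Q\sigma^{2\alpha}L^{-\alpha}$. The condition on $\mathcal K$ holds if $\mathcal K(\infty)<\infty$. It also holds if $\sigma$ is bounded and $f$ is continuous and positive on $\mathbb R$ with $\ln^+(1/f(x))=o(x^2)$.*

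*(b) If $P$ has a continuous positive density on $\mathbb R$ with $-\ln f(x)\sim x^2/(2\tau^2)$ as $|x|\to\infty$, then $\mathcal R_n$ is given by (3).*

*(c) Let $P$ have a continuous positive density on $\mathbb R$ with $-\ln f(x)\sim|x/\tau|^\gamma$, $\gamma>1$. Suppose that $d_n:=\ln(\sigma^2L^{1-2/\gamma})\to\infty$, which is automatic for $\gamma>2$. Then*
$$\mathcal R_n\sim Q\Big[\frac{\tau}{c_\gamma}\Big(\frac{d_n}{L}\Big)^{1-1/\gamma}\Big]^{2\alpha},\qquad c_\gamma:=\frac{\gamma}{\gamma-1}\Big[\frac{2\Gamma((\gamma+1)/2)}{\sqrt\pi\,\Gamma(\gamma/2)}\Big]^{1/\gamma}.$$

*(d) If $P$ is supported on $[-1,1]$ and has a continuous positive density there, then*
$$\mathcal R_n\sim Q\max_{a\le x\le b}(1-x^2)^{\alpha}\,\Big[\frac{\ln(\sigma^2L)}{L}\Big]^{2\alpha}.$$

Part (a) covers polynomial tails over the whole range of $\sigma$ considered in [6]. Our class of regression functions is smaller than the one used there, so (2) follows.

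Part (b) shows that $o(x^2)$ in (a) cannot be replaced by $O(x^2)$, because $\vartheta\tanh\vartheta<\vartheta^2<2\sigma^2/\tau^2$. For example, if $\sigma=\tau$, then (3) is about $0.57^\alpha$ times (2).

The last result of this section describes how much noise can be tolerated.

**Theorem 4.** *For $\mathcal R_n\to0$, the condition $\sigma^2=o(L)$ is sufficient and the condition $\ln\sigma=o(L)$ is necessary. If $\mathcal K(\infty)<\infty$, the first condition is also necessary. If $P$ has all moments and polynomials are dense in $L^1(P)$, the second condition is also sufficient.*

The inequality $\mathcal K(\infty)<\infty$ is Krein's condition from the moment problem. Polynomials are dense whenever $\mathbb Ee^{c|X|}<\infty$ for some $c>0$.

## 3. APPLICATION TO FUNCTIONAL REGRESSION

In [6, Section 3], regression on a curve observed with Brownian noise is reduced, after rescaling the Fourier coefficients of the curve, to the model
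$$Z_j=X_j+\nu j^\beta\eta_j,\quad j\le p_n,\qquad \mathbb E\{Y|X_1,\dots,X_{p_n}\}=\sum_{j\le p_n}g_j(X_j). \tag{13}$$
Here $\nu,\beta>0$, and the $\eta_j$ are independent standard normal variables, independent of the predictors and the response. For the $j$th component, (2) becomes $Q(\nu j^\beta)^{2\alpha}L^{-\alpha}$. This limits the usable components to $j=o(L^{1/(2\beta)})$.

Suppose that the $X_j$ are independent with law $P$, that $\mathbb EY^2\le M^2$, and that $\int_J[g_j^{(\alpha)}]^2\le Q$ for all $j$. Components are defined up to constants, so we take $\mathbb E\{Y|X_j=x\}$ as the $j$th target.

**Theorem 5.** *Let $j=j_n\le p_n$. The minimax MISE for the $j$th component, based on all the data, equals $\mathcal R_n$ with $\sigma=\nu j^\beta$. If $\mathcal K(\infty)<\infty$, it tends to zero if and only if $j=o(L^{1/(2\beta)})$. If $P=N(0,\tau^2)$, it tends to zero if and only if $j=n^{o(1)}$, and for such $j\to\infty$ it equals*
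$$Q\Big[\frac{\beta\tau^2\ln j}{\ln n}\Big]^\alpha(1+o(1)).$$

The curse of dimensionality found in [6] is therefore exact for coefficients with polynomial tails. For independent Gaussian coefficients, the factor $j^{2\alpha\beta}$ is replaced by a multiple of $(\ln j)^\alpha$.

## 4. PROOFS

Write $N=N_n$. Constants $C$ do not depend on $n$, on $\sigma\ge\sigma_0$, or on $F\in\mathcal B_n$. Inequalities are asserted for large $n$.

Fix a bounded open interval $I\supset J$ whose closure lies in the neighborhood given by the Assumption. Then $\int_I|F|\le C\,\mathbb E|F(X)|$. Fix $R>1$ with $\bar I\subset(-R,R)$, and put
$$D^\pm:=\{|w|<R,\ \pm y>0\},\qquad D:=D^+\cup I\cup D^-.$$

The class $\mathcal B_n$ is convex and contains $1$. It is invariant under unimodular factors and under $F(w)\mapsto\overline{F(\bar w)}$. Hence we can choose $G=G_n\in\mathcal B_n$ that is real on $\mathbb R$ and has $\ln|G(i)|\ge N-1$.

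If $P(A)>0$, then $p(z)\ge P(A)\mathbb E\{\phi_\sigma(z-X)|X\in A\}$. Convexity of $1/t$ and a Gaussian integral give
$$\kappa(x)\le P(A)^{-1}\sup_{x'\in A}e^{(x-x')^2/\sigma^2}. \tag{14}$$
Taking $A=J$, we obtain
$$\sqrt n\le W(w)\le C\sqrt n\,e^{|w|^2/\sigma^2}. \tag{15}$$

We need four lemmas. The first recovers $\psi$ from $F_\psi$. The next two describe the growth of functions in $\mathcal B_n$, and the fourth translates this growth into frequencies.

**Lemma 1.** *If $F$ is entire and $|F(w)|\le\epsilon W(w)(1+|w|)^{-2}$, then $F=F_\psi$ with $\|\psi\|\le C\epsilon\sqrt n$.*

**Proof.** Since $1+|w|/\sigma\le C(1+|w|)$, we may rescale to $\sigma=1$ and assume $|F|\le\kappa(x)^{1/2}e^{y^2/2}(1+|w|)^{-2}$. We must then bound $\|\psi\|$ by an absolute constant. Put
$$\psi(z):=(2\pi)^{-1/2}\int F(x+iy)e^{(x+iy-z)^2/2}dy.$$
By Cauchy's theorem this does not depend on $x$. For every $x$,
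$$|\psi(z)|^2\le C\kappa(x)e^{(x-z)^2}(1+|x|)^{-2}.$$

The function $\ell=\ln p$ satisfies $\ell''\ge-1$, so $p(z+t)\ge p(z)\exp(t\ell'(z)-t^2/2)$. Choose $x=x(z):=z+\ell'(z)/2$. Substitution in (5) gives $\kappa(x)\le e^{-(x-z)^2}/p(z)$. Thus $|\psi(z)|^2p(z)\le C(1+|x(z)|)^{-2}$. As $x'(z)\ge1/2$, we get $\|\psi\|\le C$.

Now take $x=z$ in the definition of $\psi$. For $x_0$ in the rescaled interval $I$, the mean value property gives
$$F_\psi(x_0)=\iint F(z+iy)\phi_1(y)\phi_1(z-x_0)\,dy\,dz=F(x_0).$$
The integral converges absolutely. Indeed, (14) with $A$ on either side of $x_0$ gives $\kappa(z)=O(\exp[(|z-x_0|-\delta)^2])$ for some $\delta>0$. Both $F_\psi$ and $F$ are entire, so they coincide. ∎

Let $\mathsf H[\varphi]$ denote the harmonic extension to $D^+$ of boundary data $\varphi$.

**Lemma 2.** *Uniformly over $F_1,F_2\in\mathcal B_n$,*
$$\mathsf H[\ln\max(1,|F_1|,|F_2|)](i)\le(1+o(1))(N+\ln3).$$

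**Proof.** Fix $\epsilon\in(0,1)$ and put $R_1:=R+(1+R)^2/\epsilon$.

We first show that an entire $F$ belongs to $\mathcal B_n$ as soon as $\mathbb E|F(X)|\le1$ and $|F|\le W$ on $\{|w|\ge R_1\}$. Its primitive vanishing at $a$ is bounded by $C$ on $J$. By (15) and the maximum principle, the primitive is bounded by $C\sqrt n$ on $\{|w|\le3R_1\}$. The two-constants theorem in this disc, slit along $J$, bounds it by $Cn^{1/2-c}$ on $\{|w|\le2R_1\}$, with $c>0$. Cauchy's estimate then gives $|F|\le\sqrt n\le W$ on $\{|w|\le R_1\}$.

Now let $F\in\mathcal B_n$ with $F(i)\ne0$. Let $w_k$ be its zeros in $D^+$, counted with multiplicity, and set
$$\tilde F(w):=F(w)\prod_k\frac{w-\bar w_k}{w-w_k},\qquad s:=\sum_k\operatorname{Im}w_k.$$
We have $|\tilde F|=|F|$ on $\mathbb R$, and $|\tilde F|\le|F|e^{2s/(R_1-R)}$ for $|w|\ge R_1$. Hence $e^{-2s/(R_1-R)}\tilde F\in\mathcal B_n$. Moreover,
$$\ln\Big|\frac{\tilde F(i)}{F(i)}\Big|=-\frac12\sum_k\ln\Big(1-\frac{4\operatorname{Im}w_k}{|i-\bar w_k|^2}\Big)\ge\frac{2s}{(1+R)^2}.$$
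Therefore $N\ge(1-\epsilon)\ln|\tilde F(i)|+\epsilon\ln|F(i)|$. The entire function $\tilde F$ has no zeros in $D^+$, and $|\tilde F|\ge|F|$ on $\partial D^+$. It follows that
$$N\ge(1-\epsilon)\mathsf H[\ln|F|](i)+\epsilon\ln|F(i)|. \tag{16}$$

Apply (16) to $F=(1+e^{it_1}F_1+e^{it_2}F_2)/3$ and average over $(t_1,t_2)\in[0,2\pi]^2$. By Jensen's formula, the average of $\ln|F|$ at each point is at least $\ln\max(1,|F_1|,|F_2|)-\ln3$. This proves the claim with the factor $(1-\epsilon)^{-1}$, and $\epsilon$ is arbitrary. ∎

We shall use the compactness theorem for subharmonic functions [8, Theorems 3.2.12 and 3.2.13]. Consider a sequence of subharmonic functions on a plane domain that is locally uniformly bounded above and does not tend locally uniformly to $-\infty$. It has a subsequence that converges in $L^1_{\rm loc}$, together with its gradients, to a subharmonic function. The limit majorizes the pointwise upper limit of the subsequence.

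**Lemma 3.** *(i) Along a subsequence on which $N$ is bounded, $\mathcal B_n$ is uniformly bounded on compact subsets of $D$.*

*(ii) Let $N\to\infty$. Every subsequence has a further subsequence for which there is a harmonic function $u$ on $D$, odd in $y$ and positive in $D^+$, with $u(i)=1$ and the following properties. Uniformly over $F\in\mathcal B_n$ and on compact subsets of $D$,*
$$\ln|F(w)|\le N|u(w)|+o(N)|y|+\ln(1+C/|y|), \tag{17}$$
$$\ln|F(w)|\le N|u(w)|+o(N). \tag{18}$$
*Also, $N^{-1}\ln|G|\to|u|$ in $L^1_{\rm loc}(D)$, together with the gradients.*

**Proof.** Let $v\ge0$ be harmonic in $D^+$ and vanish on $I$. Its odd extension is harmonic in $D$. The boundary Harnack inequality gives $|v(w)|\le Cv(i)|y|$ on each compact subset of $D$. In particular, such functions with $v(i)\le2$ form a compact family.

Put $\varphi_F:=\ln\max(1,|G|,|F|)$ and $v_F:=\mathsf H[\varphi_F\mathbf 1_{\partial D^+\setminus I}]$. On $I$, the density of harmonic measure at $w$ is at most $1/(\pi y)$. Jensen's inequality therefore gives $\mathsf H[\varphi_F\mathbf 1_I](w)\le\ln(1+C/y)$, and so
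$$\ln|F(w)|\le v_F(w)+\ln(1+C/y),\qquad w\in D^+.$$
A corresponding bound holds in $D^-$ by symmetry. If $N$ is bounded, then $v_F(i)\le C$ by Lemma 2. Averaging $\ln|F|$ over small discs of fixed radius proves (i).

Let $N\to\infty$. We have $v_F\ge v_G\ge0$ and
$$N-C\le v_G(i)\le v_F(i)\le N+o(N).$$
Hence $v_F-v_G\le o(N)y$ on compact subsets of $D^+\cup I$. Along a subsequence, $v_G/N\to u$ locally uniformly in $D$, with derivatives. This gives (17). Averaging (17) over discs of radius $1/N$ gives (18).

Any subharmonic limit of $N^{-1}\ln|G|$ is at most $|u|$ and is at least $1$ at the point $i$. By the maximum principle it equals $u$ in $D^+$. By symmetry it equals $|u|$ almost everywhere in $D$. The compactness theorem completes the proof. ∎

For such a subsequence put $\rho(x):=\partial_yu(x)$, $x\in I$. This function is continuous, and it is positive by Hopf's lemma.

**Lemma 4.** *Consider a subsequence as in Lemma 3(ii). Let $\zeta$ be a smooth real function supported in a compact interval $S\subset I$.*

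*(a) If $c>\max_S\rho$, then $|\int\zeta(x)F(x)e^{itx}dx|\le Ct^{-2}$ for all $F\in\mathcal B_n$ and $|t|\ge cN$.*

*(b) If $0<c<\min_S\rho$, then for every integer $k\ge1$ and every $|t|\le cN$ there is $\psi$ with*
$$\mathbb E|F_\psi(X)-\zeta(X)e^{itX}|+n^{-1/2}\|\psi\|\le C_kN^{-k}.$$

*(c) $\Omega_n/N\to\min_{[a,b]}\rho$.*

**Proof.** (a) By symmetry assume $t>0$. By (17), there are $c'<c$ and $y_0>0$ such that $|F|\le Cy^{-1}e^{c'Ny}$ on $S\times(0,y_0]$. The almost analytic extension $\tilde\zeta:=\zeta+iy\zeta'-y^2\zeta''/2$ satisfies $|\bar\partial\tilde\zeta|\le Cy^2$. Green's formula for $\tilde\zeta Fe^{itw}$ bounds the integral by
$$Ce^{-(t-c'N)y_0}+C\int_0^{y_0}ye^{-(t-c'N)y}dy\le Ct^{-2}.$$

(b) We interpolate an entire approximation of $\zeta e^{itx}$ at zeros of $G$. Let $S_r$ be the open $r$-neighborhood of $S$ in $\mathbb C$. Choose $c'>c$ and $r_0>0$ so that $\overline{S_{2r_0}}\subset D$ and $|u|\ge c'|y|$ on $S_{r_0}$.

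By Lemma 3 and the coarea formula, there are $r=r_n\in[r_0/3,r_0/2]$ such that $\partial S_r$ avoids the zeros of $G$, and $N^{-1}\ln|G|-|u|$ and its gradient tend to zero in $L^1(\partial S_r)$. The difference then tends to zero uniformly on this curve. Thus
$$\ln|G|\ge c'N|y|-o(N)\quad\text{on }\partial S_r.$$

The function $G$ has a zero $w_0\in S_{r_0/2}$, since otherwise the limit $|u|$ would be harmonic there. Put $G_1(w):=G(w)/(w-w_0)$. It satisfies the same lower bound on $\partial S_r$. It also satisfies (18); near $w_0$, use the maximum principle on the disc of radius $1/N$. Outside $S_{r_0}$ we have $|G_1|\le C|G|/(1+|w|)$.

Set $\delta:=(c'-c)/(2r_0)$ and
$$\zeta_1:=\sum_{j<k}\frac{\zeta^{(2j)}}{j!(-4\delta N)^j},\qquad h(w):=e^{itw}\sqrt{\frac{\delta N}{\pi}}\int\zeta_1(x')e^{-\delta N(w-x')^2}dx'.$$
Fourier inversion and the inequality $|1-e^{-v}\sum_{j<k}v^j/j!|\le v^k$, $v\ge0$, give
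$$|h(x)-\zeta(x)e^{itx}|\le C_kN^{-k},\qquad x\in\mathbb R.$$
Since $\operatorname{Re}(w-x')^2=|w-x'|^2-2y^2$, we also have
$$|h(w)|\le C\sqrt N\,e^{N(c'|y|-3c_0)}\quad\text{for }w\notin S_r,\ |y|\le r_0, \tag{19}$$
where $c_0:=\delta r_0^2/27$. In particular, $|h/G_1|\le e^{-2c_0N}$ on $\partial S_r$.

Hermite's interpolation formula defines the entire function
$$F(w):=\frac1{2\pi i}\oint_{\partial S_r}\frac{h(s)}{G_1(s)}\,\frac{G_1(s)-G_1(w)}{s-w}\,ds.$$
Off the contour, Cauchy's formula gives
$$|F(w)-h(w)\mathbf 1_{S_r}(w)|\le e^{-2c_0N}|G_1(w)|\oint_{\partial S_r}\frac{|ds|}{|s-w|}. \tag{20}$$

Outside $S_{r_0}$, this yields $|F|\le Ce^{-2c_0N}|G|(1+|w|)^{-2}$. Inside $S_{r_0}$, the maximum principle and (15) yield $|F|\le Ce^{-2c_0N}\sqrt n$. Hence $|F|\le Ce^{-2c_0N}W(1+|w|)^{-2}$ everywhere. By Lemma 1, $F=F_\psi$ with $\|\psi\|\le Ce^{-2c_0N}\sqrt n$.

The mean of $|s-w|^{-1}$ over any disc of radius $1/N$ is at most $2N$. Apply the mean value inequality to $F-h$ on such discs, and use (19), (20) and the bound (18) for $G_1$. We get
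$$|F(w)-h(w)|\le e^{-c_0N}\quad\text{for }w\in S_{r_0},\ |y|\le N^{-1/2}. \tag{21}$$
For real $x\notin S_{r_0}$ we have $|F-h|\le Ce^{-2c_0N}(1+|G|)$. Since $\mathbb E|G(X)|\le1$, it follows that $\mathbb E|F(X)-h(X)|\le Ce^{-c_0N}$. This proves (b).

(c) Inequality (17) gives $\limsup\Omega_n/N\le\min_{[a,b]}\rho$. Conversely, let $0<c<\min_{[a,b]}\rho$. Use the construction in (b) with $k=1$, $t=-cN$, $0\le\zeta\le1$, and $\zeta=1$ near $[a,b]$. Then $F/2\in\mathcal B_n$. The Gaussian kernel integrates to one also for complex $w$, so
$$|h(x+iN^{-1/2})|=e^{c\sqrt N}(1+o(1))$$
uniformly on $[a,b]$. By (21), $\Omega_n\ge cN-\sqrt N$. ∎

**Proof of Theorem 1.** As in [6], we use two hypotheses. Here they are obtained by convex duality, in the spirit of [4].

Let $N\to\infty$. It suffices to argue along a subsequence as in Lemma 3(ii). Lemma 4(c) gives $\Omega_n\asymp N$. Fix $c>\min_{[a,b]}\rho$ and put $\omega:=cN$. Take a smooth real $\zeta\not\equiv0$ supported in a compact subinterval of $[a,b]$ on which $\rho<c$, and set $h_0(x):=\zeta(x)\cos\omega x$.

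For every $\epsilon>0$ there is a smooth $f_1$ with $|f-f_1|\le\epsilon f$ on $I$. Lemma 4(a), applied to $\zeta f_1$, therefore gives
$$\beta_n:=\sup_{F\in\mathcal B_n}|\mathbb E\{h_0(X)F(X)\}|\to0.$$

We shall correct $h_0$ by a small multiple of a function from
$$\mathcal A:=\Big\{r\text{ real}:\ |r|\le1\ \ P\text{-a.e.},\ \int_J[r^{(\alpha)}]^2\le\omega^{2\alpha}\Big\}.$$
This set is convex and weakly compact in $L^2(P)$. For $F$ real on $\mathbb R$, put $\|F\|_*:=\sup_{r\in\mathcal A}\mathbb E\{r(X)F(X)\}$. We claim that
$$\mathbb E|F(X)|\le C_1\|F\|_*+1/2\quad\text{for all such }F\in\mathcal B_n. \tag{22}$$

To prove this, take a smooth $\chi_1$ supported in a compact interval $S'\subset I$, with $0\le\chi_1\le1$ and $\chi_1=1$ on $J$. Let $K$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$. Put $K_n(x):=A\omega K(A\omega x)$, where $Ac>\max_{S'}\rho$. With $s:=\operatorname{sign}F$, define
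$$r:=(1-\chi_1)s+\chi_1\,[K_n*(s\mathbf 1_{S'})].$$
Then $r/C_1\in\mathcal A$ for a constant $C_1$, and
$$\mathbb E\{(s-r)(X)F(X)\}=\int_{S'}s\,[\chi_1fF-K_n*(\chi_1fF)]dx.$$
Replacing $f$ by $f_1$ changes the right side by at most $\epsilon(1+\int|K|)$. After this replacement, the bracket tends to zero uniformly, by Lemma 4(a) and Fourier inversion. Taking $\epsilon$ small proves (22).

Define the contraction $U:L^2(P)\to L^2(p)$ by $Ur(z):=\mathbb E\{r(X)|Z=z\}$. Then $\langle Ur,\psi\rangle=\mathbb E\{r(X)F_\psi(X)\}$. For real $\psi\ne0$, put
$$b_\psi:=\max(\mathbb E|F_\psi(X)|,\ n^{-1/2}\|\psi\|).$$
Since $F_\psi/b_\psi\in\mathcal B_n$, inequality (22) gives $b_\psi\le2C_1\|F_\psi\|_*+n^{-1/2}\|\psi\|$. Therefore
$$\langle Uh_0,\psi\rangle\le\beta_n\big(2C_1\|F_\psi\|_*+n^{-1/2}\|\psi\|\big).$$
The right side is the support function of the weakly compact convex set
$$2C_1\beta_nU\mathcal A+\{v:\|v\|\le\beta_nn^{-1/2}\}.$$
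By the separation theorem, $Uh_0$ belongs to this set. Thus for some $r\in\mathcal A$ the function $h:=h_0-2C_1\beta_nr$ satisfies $\|Uh\|\le\beta_nn^{-1/2}$.

The functions $h$ are uniformly bounded. Both $\int_a^bh^2$ and $\omega^{-2\alpha}\int_J[h^{(\alpha)}]^2$ tend to $\frac12\int\zeta^2$. Set
$$g:=h\Big(Q\Big/\int_J[h^{(\alpha)}]^2\Big)^{1/2}.$$
Then $|g|\le M$ and $\int_a^bg^2=Q\omega^{-2\alpha}(1+o(1))$.

Let $Y\in\{-M,M\}$ have regression function $g$ or $-g$. Both laws belong to $\mathcal P(\alpha,Q,M)$. The corresponding densities of $(Z,Y)$ are $p(z)[1\pm yUg(z)/M^2]/2$. Their chi-square divergence from $p(z)/2$ is $\|Ug\|^2/M^2=o(1/n)$. Hence the total variation distance between the laws of the two samples tends to zero. Since $(\tilde g-g)^2+(\tilde g+g)^2\ge2g^2$, we obtain
$$\mathcal R_n\ge Q\omega^{-2\alpha}(1+o(1)). \tag{23}$$
Letting $c\downarrow\min_{[a,b]}\rho$ proves (8).

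Now let $N$ be bounded along a subsequence. By Lemma 3(i), Cauchy's estimates and integration by parts, the bound in Lemma 4(a) holds for all $|t|\ge1$. The preceding argument, with $A=1$, proves (23) for every sequence $\omega\to\infty$, however slow. Hence $\liminf\mathcal R_n>0$ along the subsequence. ∎

**Proof of Theorem 2.** All possible limits $u$ lie in a compact family of harmonic functions with $u(i)=1$. So the functions $\ln\rho$ are equicontinuous on $J$. Choose $S$ such that $\min_S\rho>(1-\epsilon)\min_{[a,b]}\rho$ for all of them. Lemma 4(b),(c), applied along subsequences, shows that $\Delta=O(N^{-k})$ for every $k$.

Put $g_1:=\chi g$, and let $\theta_t:=\mathbb E\{Y\chi(X)e_{-t}(X)\}$ be the Fourier coefficients of $f_*g_1$. By (9), the variance of $\hat\theta_t$ is at most $\Delta$. Since $\mathbb E\{|Y|\mathbf 1(|Y|>\Delta^{-1/2})\}\le M^2\Delta^{1/2}$, its bias is at most $(1+CM^2)\Delta^{1/2}$. The inverse in (10) has norm at most $1/\min f_*$. Replacing $\hat\theta_t$ by $\theta_t$ therefore changes the root MISE by $O((\Omega_n\Delta)^{1/2})=o(\Omega_n^{-\alpha})$.

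Let $\|\cdot\|_J$ be the norm of $L^2(J)$. It remains to bound $\|\Pi_2g_2-g_1\|_J$, where
$$g_2:=(\Pi_1f_*\Pi_1)^{-1}\Pi_1(f_*g_1).$$
This is the orthogonal projection of $g_1$ on the range of $\Pi_1$ with respect to the weight $f_*$. Hence $e:=g_2-g_1$ satisfies $\Pi_1(f_*e)=0$ and $\|e\|_J\le C\|g_1-\Pi_2g_1\|_J$.

Choose trigonometric polynomials $q_n$, with frequencies at most $\epsilon\Omega_n$, that converge uniformly to $1/f_*$. Then $\Pi_2(q_nf_*e)=0$, so $\|\Pi_2e\|_J=o(1)\|e\|_J$. Consequently
$$\|\Pi_2g_2-g_1\|_J\le(1+o(1))\|g_1-\Pi_2g_1\|_J.$$

The bounds $\int_Jg^2\le M^2/\min_Jf$ and $\int_J[g^{(\alpha)}]^2\le Q$ control all intermediate derivatives of $g$ in $L^2(J)$. Thus $g_1^{(\alpha)}=\chi g^{(\alpha)}+r$, where $r$ is periodic and $\|r'\|_J\le C$. Parseval's identity gives
$$\|g_1-\Pi_2g_1\|_J\le[(1-2\epsilon)\Omega_n]^{-\alpha}(\sqrt Q+C/\Omega_n).$$
As $g_1=g$ on $[a,b]$, this proves (11).

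Finally, let $\epsilon\to0$ slowly, by a diagonal choice over integer $\alpha$ and rational $Q,M$. Monotonicity of the classes extends the conclusion to all $Q,M$. ∎

**Proof of Theorem 3.** We begin with two observations.

First, if $P$ has a continuous positive density on $\mathbb R$ and $N\to\infty$, then $\Omega_n\sim N$. To see this, apply Lemma 3 with $I\uparrow\mathbb R$ and $R\uparrow\infty$, and pass to a diagonal subsequence. The function $G$ does not depend on $I$ or $R$. So $u$ extends to a positive harmonic function in the upper half-plane that vanishes on $\mathbb R$. Hence $u=y$ and $\rho=1$.

Second, if $P\le CP'$ with $C\ge1$, then (5) and (6) give $N_n(P')\le N_n(P)+\ln C$. In (b) and (c), the density lies between constant multiples of the exact Gaussian or exponential-power densities with scales $\tau(1\pm\epsilon)$. The logarithms of the asserted risks are continuous in $\tau$, uniformly in $\sigma$ and $n$. For (b), this follows from $|\partial\ln(\vartheta\tanh\vartheta)/\partial\ln\tau|\le2$. It therefore suffices in these two cases to evaluate $N$ for the exact densities.

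(a) Put $T:=\sigma\sqrt L$. In the strip $0<y<T$, harmonic measure at $i$ has densities
$$\pi_\mp(x)=\frac{\sin(\pi/T)}{2T[\cosh(\pi x/T)\mp\cos(\pi/T)]}\le\frac{Ce^{-|x|/T}}{1+x^2}$$
on the lower and upper sides, respectively, and $\int\pi_+=1/T$. By (15) and the Phragmén–Lindelöf principle, $\ln|F(i)|$ is at most the corresponding Poisson integral, for every $F\in\mathcal B_n$.

On the lower side use $\ln|F|\le|F|f+\ln^+(1/f)$. On the upper side, (14) and Jensen's inequality give
$$\ln|F(x+iT)|\le L+\tfrac12\ln\kappa(x)\le L+C+\int_x^{x+1}\ln^+(1/f).$$
Hence, for every sequence $\sigma\ge\sigma_0$,
$$\sqrt L/\sigma\le N\le\sqrt L/\sigma+C[1+\mathcal K(\sigma\sqrt L)]. \tag{24}$$
Under the assumptions of (a), $N\sim\sqrt L/\sigma\to\infty$. Applying (18) to $\exp(-iw\sqrt L/\sigma)$ gives $u\ge y$ in $D^+$. Since $u(i)=1$, we get $u=y$ and $\Omega_n\sim N$. Under the last condition in (a) we have $\mathcal K(T)=o(T)$, which suffices for bounded $\sigma$.

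(b) For $P=N(0,\tau^2)$, direct integration gives
$$\kappa(x)=\coth\vartheta\,\exp\Big(\frac{x^2}{\sigma^2+2\tau^2}\Big).$$
Put $\lambda:=\tau^{-1}(\coth\vartheta)^{1/2}$ and $s:=\tanh(\vartheta/2)$. Both are bounded away from zero and infinity, and
$$\lambda^2s=\tau^{-2}-(\sigma^2+2\tau^2)^{-1},\qquad\lambda^2/s=\tau^{-2}+\sigma^{-2}.$$
Write $F(w)=e^{w^2/(2\tau^2)}H(\lambda w)$. Up to bounded factors, the conditions defining $\mathcal B_n$ become
$$\int_{\mathbb R}|H|\le1,\qquad|H(w)|^2\le n\,e^{-sx^2+y^2/s}. \tag{25}$$

Let $h_k$ be the orthonormal Hermite functions. They are uniformly bounded on $\mathbb R$, and $\int|h_k|\le C(k+1)^{1/2}$. We use two classical facts from [15]. The first is Mehler's formula
$$\sum_ke^{-k\vartheta}|h_k(w)|^2=[\pi(1-e^{-2\vartheta})]^{-1/2}e^{-sx^2+y^2/s}.$$
The second is $\ln|h_k(i\lambda)|=\lambda\sqrt{2k}+O(\ln(k+2))$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$.

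Put $k_n:=\lfloor L/\vartheta\rfloor$, which tends to infinity. The function $h_{k_n}/(C\sqrt{k_n})$ satisfies (25). Therefore $N\ge\lambda\sqrt{2k_n}-C\ln k_n$.

Conversely, let $H$ satisfy (25), and let $c_k$ be its Hermite coefficients. The first condition gives $|c_k|\le C$. To use the second, we follow the Bargmann transform argument of [16]. We have
$$B(z):=\sum_k\frac{c_kz^k}{\sqrt{k!}}=\pi^{-1/4}\int H(x)e^{-x^2/2+\sqrt2xz-z^2/2}dx.$$
Moving the line of integration to height $\sqrt2s\operatorname{Im}z/(1+s)$ gives $|B(z)|\le C\sqrt n\exp(e^{-\vartheta}|z|^2/2)$. Cauchy's estimate on $|z|^2=ke^\vartheta$ then gives
$$|c_k|\le C(k+1)^{1/4}e^{(L-k\vartheta)/2}.$$
Thus the Hermite series converges to $H$ on $\mathbb C$. In $\sum_k|c_k||h_k(i\lambda)|$, use the first coefficient bound for $k\le k_n$. For $k>k_n$, use the second together with $\sqrt k\le\sqrt{k_n}+\sqrt{k-k_n}$. Since $\vartheta$ is bounded away from zero, this yields $\ln|H(i\lambda)|\le\lambda\sqrt{2k_n}+C\ln k_n$.

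Hence $N^2\sim2\lambda^2L/\vartheta$, which gives (3).

(c), (d) We reduce the problem to polynomials. Treat (d) as the case $\gamma=\infty$, and put
$$a_k:=k^{1/\gamma},\qquad b_k:=\sigma\sqrt k/a_k,\qquad k_\pm:=\lfloor(1\pm\epsilon)L/d_n\rfloor,$$
$$\mu_k(w):=\sup\{\ln|q(w)|:\ \deg q\le k,\ \mathbb E|q(X)|\le1\}.$$
For $k=k_\pm$ we have $k\to\infty$, $k=o(L)$ and $2\ln b_k\sim d_n$. So for every fixed $C>0$,
$$(Cb_k)^k=n^{(1\pm\epsilon)/2+o(1)}. \tag{26}$$

We use two standard inequalities for polynomials of degree at most $k$. Nikolskii's inequality on an interval $E$ is $\sup_E|q|\le(k+1)^2|E|^{-1}\int_E|q|$. Bernstein's inequality is $|q(w)|\le e^{kv(w)}\sup_{[-1,1]}|q|$, where $v(w):=\ln|w+\sqrt{w^2-1}|\ge0$. Since $f\ge C^{-k}$ on $[-a_k,a_k]$, they imply
$$|q(w)|\le C^k(1+|w|/a_k)^k\int_{-a_k}^{a_k}|q|f. \tag{27}$$
In particular, for a large fixed $A$, the $L^1$ and $L^2$ norms of $qf$ over $\{|x|>Aa_k\}$ are at most $e^{-k}\int_{-a_k}^{a_k}|q|f$.

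Take $k=k_-$. The Cauchy–Schwarz inequality and $\mathbb EX^{2k}\le(Ca_k)^{2k}$ give
$$\kappa(x)\ge\frac{(\mathbb E|x+\sigma\eta|^k)^2}{\mathbb EZ^{2k}}\ge\Big(\frac{|x|}{C\sigma\sqrt k}\Big)^{2k}.$$
Also $e^{y^2/\sigma^2}\ge[y^2/(\sigma^2k)]^k$. Thus
$$W(w)\ge\sqrt n\,(Cb_k)^{-k}(1+|w|/a_k)^k.$$
By (26) and (27), every polynomial of degree at most $k_-$ with $\mathbb E|q(X)|\le1$ belongs to $\mathcal B_n$.

Take $k=k_+$, and let $q$ be the Taylor polynomial of degree $k$ of $F\in\mathcal B_n$. Cauchy's estimate on $|w|=\sigma\sqrt k$, together with (15) and (26), gives
$$\sup_{|w|\le Aa_k}|F-q|\le C\sqrt n\,(eA/b_k)^k\to0.$$
The tail bound following (27) now shows that $\mathbb E|q(X)|\le3$. We have proved
$$m_n\ge\mu_{k_-},\qquad N\le\mu_{k_+}(i)+C. \tag{28}$$

In case (c), the norms $\|qf\|_{L^1}$ and $\|qf\|_{L^2}$ are equivalent up to factors $k^C$. Indeed, both are concentrated on $[-Aa_k,Aa_k]$. There one direction follows from the Cauchy–Schwarz inequality. The other follows from Nikolskii's inequality on intervals of length $1/k$, on which $f$ varies by a bounded factor. Hence
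$$\mu_k(i)=\tfrac12\ln\sum_{j\le k}|q_j(i)|^2+O(\ln k),$$
where the $q_j$ are the orthonormal polynomials for the weight $\exp(-2|x/\tau|^\gamma)$. Rakhmanov's theorem [14] states that, for $\gamma>1$ and nonreal $w$,
$$\ln|q_j(w)|\sim c_\gamma\tau^{-1}j^{1-1/\gamma}|\operatorname{Im}w|.$$
Letting $\epsilon\to0$ in (28) gives $N\sim c_\gamma\tau^{-1}(L/d_n)^{1-1/\gamma}$, which proves (c).

In case (d), the two polynomial inequalities and the Chebyshev polynomials give $\mu_k(w)=kv(w)+O(\ln k)$ for $w\in D^+$. By (28), $N\sim v(i)L/d_n$ and $u\ge v/v(i)$ in $D^+$. Equality holds at $i$, and hence throughout $D^+$. Therefore $N\rho(x)\sim(L/d_n)(1-x^2)^{-1/2}$, and Lemma 4(c) proves (d). ∎

**Proof of Theorem 4.** By Theorems 1 and 2, $\mathcal R_n\to0$ if and only if $N\to\infty$. Both assertions about $\sigma^2=o(L)$ follow from (24).

Suppose that $\sigma\ge n^c$ along a subsequence, with $c>0$. Fix an integer $k>1/(2c)$, and let $q$ be the Taylor polynomial of degree $k$ of $F\in\mathcal B_n$. By (15) and Cauchy's estimate on $|w|=\sigma$, we have $|F-q|\le C\sqrt n\,\sigma^{-k}\le1$ on $\{|w|\le R\}$. Thus $\int_J|q|\le C$. Since $k$ is fixed, $|F(i)|\le C$. Hence $N$ is bounded along the subsequence.

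Finally, let $P$ have all moments and let $\ln\sigma=o(L)$. A fixed polynomial $q$ of degree $k$ equals $F_\psi$ for $\psi(z)=\mathbb Eq(z+i\sigma\eta)$, and $\|\psi\|\le C_q\sigma^k=o(\sqrt n)$. So $q\in\mathcal B_n$ for large $n$ whenever $\mathbb E|q(X)|\le1$. If $N$ were bounded along a subsequence, Lemma 3(i) would give $\sup_J|q|\le C\,\mathbb E|q(X)|$ for all polynomials. Density of polynomials would then make every function in $L^1(P)$ essentially bounded on $J$, which is false. ∎

**Proof of Theorem 5.** The law of $(X_j,Y)$ belongs to $\mathcal P(\alpha,Q,M)$. Discarding the other coordinates shows that the minimax risk is at most $\mathcal R_n$.

Conversely, every law in $\mathcal P(\alpha,Q,M)$ arises in (13) with the other coordinates independent of $(X_j,Y)$. They then provide only randomization, which cannot reduce the risk under a convex loss.

The remaining claims follow from Theorems 3(b) and 4, because $\vartheta\sim2\beta\ln j$ as $j\to\infty$. ∎

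## 5. CONCLUSIONS

Under the Assumption, the minimax MISE (4) is asymptotically $Q\Omega_n^{-2\alpha}$ whenever it tends to zero. Although the loss is measured on a fixed interval, the tails of the design can change the constant, the rate, and the admissible noise level. The bound (2) is exact for polynomial tails. For Gaussian tails, the range of consistent estimation widens from $\sigma^2=o(\ln n)$ to $\sigma=n^{o(1)}$.

The estimator adapts to $(\alpha,Q,M)$, but it uses the design and needs smoothness slightly beyond $[a,b]$. We have not treated unknown designs or vanishing $\sigma$.
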